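\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Rec}{Recover}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The complexity of estimating the exact Kurdyka-\L ojasiewicz modulus
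at a unique Lasso solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The exact modulus of Wang and Wang is the least concave desingularizing
function in the Kurdyka-\L ojasiewicz (KL) inequality. We study how well it can
be estimated in polynomial time for a Lasso problem with $n$ variables, $m$
observations and a unique solution. At that solution the modulus is
$(\kappa+o(1))\sqrt{2t}$ as $t\downarrow0$. We show that a linear program
estimates $\kappa$ within a factor $O((n\log(m+n))^{1/4})$, and that for every
fixed $\eps>0$ it is NP-hard to estimate $\kappa$ within $n^{1/4-\eps}$. The
lower bound holds for strongly convex instances with polynomially bounded
integer data and a known solution. We obtain the same exponent $1/4$, from
above and below, for maximizing the Euclidean norm over a polytope given by
polynomially many inequalities. The reduction is deterministic and does not use
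the PCP theorem.
\end{abstract}

\section{Introduction}

Many guarantees for proximal algorithms are expressed through a concave
desingularizing function of the objective. Examples are the length bound for
PALM \cite{BST} and the complexity bounds for convex descent methods in
\cite{BNPS}. A smaller desingularizing function gives a better guarantee, and
Wang and Wang \cite{WW} identified the smallest one, which they called the
exact modulus.

To use this modulus on a given problem, one has to evaluate it. The concluding
section of \cite{WW} asks for its computation, or at least an estimate, in
concrete optimization models, and suggests calculus rules as a tool. Such rules
were later developed in \cite{WW2}. We ask how far this program can go for one
of the simplest nonsmooth models, the Lasso
\begin{equation}\label{eq:lasso}
f(x)=\tfrac12\norm{Ax-b}^2+\lambda\norm{x}_1,\qquad
A\in\R^{m\times n},\ b\in\R^m,\ \lambda>0 .
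\end{equation}
Our question is the following:
\begin{equation}\label{eq:question}
\text{\emph{How close to the exact modulus can a polynomial-time estimate come?}}
\end{equation}

We write $\norm{\cdot}$ for the Euclidean norm and the associated operator
norm, $e$ for the all-ones vector, $\partial f$ for the convex subdifferential
and $N_K$ for the normal cone of $K$. The symbol $\one[\cdot]$ is the indicator
of a statement, and $\log$ has base $2$. Inputs of algorithms are rational. To
\emph{estimate} a quantity $a\ge0$ \emph{within a factor} $\rho$ means to output
a number in $[a,\rho a]$. For finite convex functions, the definition in
\cite{WW} reads as follows.

\begin{defn}\label{def:modulus}
Let $f:\R^n\to\R$ be convex, let $U$ be a neighborhood of $\bar x$, and let
$\eta\in(0,\infty]$. For $0<s<\eta$ put
\[
h(s)=\sup\{1/\norm v:\ x\in U,\ s\le f(x)-f(\bar x)<\eta,\ v\in\partial f(x)\},
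\]
with $\sup\emptyset=0$. The exact modulus of $f$ at $\bar x$ with respect to $U$
and $\eta$ is $\tilde\varphi(t)=\int_0^th(s)\,ds$.
\end{defn}

The Lasso admits desingularizing functions of the form $c\sqrt t$
\cite{BNPS,LP}, so the issue is the constant. Bolte, Nguyen, Peypouquet and
Suter \cite{BNPS} bound it through a Hoffman constant, and Chaudhry, Monod and
Yano \cite{CMY} give explicit bounds on Hoffman constants for such models.
Bello-Cruz, Li and Nghia \cite{BLN} study quadratic growth at a unique solution.
On the negative side, Dobriban and Fan \cite{DF} show that related regularity
conditions from sparse regression are NP-hard to check. These results do not
determine the best approximation factor.

We answer \eqref{eq:question} at a unique solution, up to the factor $n^{\eps}$
and assuming $\mathrm P\ne\mathrm{NP}$. Our results are these:
\begin{itemize}
\item Proposition~\ref{prop:formula} shows that
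$\tilde\varphi(t)=(\kappa+o(1))\sqrt{2t}$ as $t\downarrow0$, with a coefficient
$\kappa$ that does not depend on $U$ or $\eta$.
\item Theorem~\ref{thm:upper} estimates $\kappa$ in polynomial time within a
factor $O((n\log(m+n))^{1/4})$.
\item Theorem~\ref{thm:lower}, the main result, shows that estimating $\kappa$
within $n^{1/4-\eps}$ is NP-hard for every fixed $\eps>0$.
\end{itemize}
The instances in Theorem~\ref{thm:lower} violate strict complementarity, under
which $\kappa$ is easy to compute. Corollary~\ref{cor:level} shows that the
value $\tilde\varphi(1)$, for $U=\R^n$ and $\eta=\infty$, is NP-hard to estimate
within $n^{1/4-\eps}$ even under strict complementarity.

The proofs also determine the approximation exponent for a classical problem in
computational convexity, the maximization of the Euclidean norm over a polytope
in $\R^n$ given by $M$ inequalities. A factor $O((n\log M)^{1/4})$ is achievable
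(Proposition~\ref{prop:lp}), and $n^{1/4-\eps}$ is NP-hard already for $M=O(n)$
(Theorem~\ref{thm:lower}).

Section~\ref{sec:prelim} contains the tools and the earlier bounds.
Section~\ref{sec:upper} gives the formula and the algorithm.
Section~\ref{sec:hash} constructs the hash functions on which the lower bound
rests, and Section~\ref{sec:lower} proves that bound.
Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elements of probability, complexity and Fourier analysis}

The first two facts concern random signs.

\begin{fact}[{\cite[Section 2.5]{BLM}}]\label{fact:max}
If $\xi$ is uniform on $\{-1,1\}^n$ and $v_1,\dots,v_M\in\R^n$, then
$\mathbb E\max_i|\ip{v_i}{\xi}|\le\sqrt{2\ln(2M)}\,\max_i\norm{v_i}$.
\end{fact}

\begin{fact}[\cite{ABI}]\label{fact:signs}
One can list in polynomial time $q=O(m^2)$ vectors
$\xi_1,\dots,\xi_q\in\{-1,1\}^m$ such that a uniformly chosen one has unbiased,
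$4$-wise independent coordinates.
\end{fact}

For these vectors, $\ip{\xi_j}{v}$ has second moment $\norm v^2$ and fourth
moment at most $3\norm v^4$. H\"older's inequality therefore gives
\begin{equation}\label{eq:khintchine}
\frac{\norm v}{\sqrt3}\le\frac1q\sum_{j=1}^q|\ip{\xi_j}{v}|\le\norm v
\qquad(v\in\R^m).
\end{equation}

\begin{fact}[\cite{KTK}]\label{fact:qp}
Linear programs and convex quadratic programs with rational data can be solved
exactly in polynomial time.
\end{fact}

For a linear form $\alpha$ on $\F^N$ let $\chi_\alpha(z)=(-1)^{\alpha(z)}$. Every
function $\Phi:\F^N\to\R$ has a unique expansion
$\sum_\alpha\hat\Phi(\alpha)\chi_\alpha$. Let $V$ be a subspace of linear forms.
Its \emph{cells} are the cosets of the common kernel of its elements, and there
are $|V|$ of them. We say that $\Phi$ \emph{depends only on $V$} if it is constant
on each cell $Z$, and we then write $\Phi(Z)$ for its value. The indicator of a
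cell is
\begin{equation}\label{eq:cell}
\one_Z=\frac1{|V|}\sum_{\alpha\in V}\chi_\alpha(Z)\chi_\alpha .
\end{equation}

\subsection{The exact modulus and known bounds for norm maximization}

The next fact explains why a lower bound for the exact modulus applies to all
concave desingularizing functions.

\begin{fact}[{\cite[Section 3.2]{WW}}]\label{fact:minimal}
In the setting of Definition~\ref{def:modulus}, let $\varphi$ be continuous,
concave and strictly increasing on $[0,\eta)$ with $\varphi(0)=0$. Suppose that
\[
\varphi'_-(f(x)-f(\bar x))\dist(0,\partial f(x))\ge1
\]
whenever $x\in U$ and $0<f(x)-f(\bar x)<\eta$. Then $\tilde\varphi\le\varphi$.
\end{fact}

\begin{remark}
Maximizing the Euclidean norm over a polytope given by inequalities is NP-hard
\cite{BGKL}, and Brieden \cite{Brieden} ruled out constant factors under a
complexity assumption. A factor $O(\sqrt{n/\log n})$ is achievable for convex
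bodies given by an oracle, and is optimal in that model \cite{BGKKLS}. For
polytopes symmetric about the origin with $M$ facets, a factor
$O(\sqrt{\log M})$ follows from \cite{NRT}. For general polytopes, we know of no
earlier NP-hardness result with a polynomial factor, and of no earlier algorithm
with an exponent below $1/2$.
\end{remark}

\section{The exact modulus of the Lasso and its estimation}\label{sec:upper}

\subsection{The exact modulus at a unique solution}

Suppose that \eqref{eq:lasso} has a unique minimizer $\bar x$. Put
$g=A^T(b-A\bar x)$, so that $g\in\lambda\,\partial\norm{\cdot}_1(\bar x)$. Let $I$
be the support of $\bar x$ and $J=\{i\notin I:|g_i|=\lambda\}$. Define
\begin{equation}\label{eq:kappa}
\begin{gathered}
K=\{d\in\R^n:\ g_id_i\ge0\ \text{for }i\in J,\quad d_i=0\ \text{for }i\notin I\cup J\},\\
\kappa=\max\{\norm d:\ d\in K,\ \norm{Ad}\le1\}.
\end{gathered}
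\end{equation}
Such restricted singular values are familiar from the study of quadratic growth;
see \cite{BLN}. We need their precise relation to the exact modulus.

\begin{proposition}\label{prop:formula}
The number $\kappa$ is finite. Fix any $U$ and $\eta$. If $K\ne\{0\}$, then
$\tilde\varphi(t)=\kappa\sqrt{2t}$ for all small $t\ge0$. If $K=\{0\}$, then
$\kappa=0$ and $\tilde\varphi(t)=O(t)$.
\end{proposition}

\begin{proof}
For $d$ near $0$ we have
\[
f(\bar x+d)-f(\bar x)=\tfrac12\norm{Ad}^2+\rho(d),\qquad
\rho(d)=\sum_{i\notin I}(\lambda|d_i|-g_id_i).
\]
The function $\rho$ is sublinear, vanishes on $K$, and satisfies
$\rho\ge c\dist(\cdot,K)$ for some $c>0$. Uniqueness gives $Ad\ne0$ on
$K\setminus\{0\}$, so $\kappa<\infty$. Also
$\partial f(\bar x+d)=A^TAd+\partial\rho(d)$ for $d$ near $0$.

If $d\notin K$, all elements of $\partial\rho(d)$ have norm at least $c$. So all
elements of $\partial f(\bar x+d)$ have norm at least $c/2$ when $d\notin K$ lies
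in a small fixed ball. Outside that ball, subgradients are bounded away from
zero by convexity and uniqueness. If $0\ne d\in K$ lies in the ball and
$v\in\partial f(\bar x+d)$, then $\ip vd=\norm{Ad}^2$. Hence
\[
\norm v\ge\norm{Ad}/\kappa=\sqrt{2(f(\bar x+d)-f(\bar x))}\,/\kappa .
\]
Thus $h(s)\le\max\{\kappa/\sqrt{2s},c'\}$ for a constant $c'$. This settles the
case $K=\{0\}$.

Otherwise let $d^*$ attain $\kappa$. It minimizes $\norm{Ad}^2-\norm d^2/\kappa^2$
on $K$, so $d^*/\kappa^2-A^TAd^*\in N_K(d^*)$. For $d\in K$, the inequality
$\rho\ge c\dist(\cdot,K)$ shows that $\partial\rho(d)$ contains every element of
$N_K(d)$ of norm at most $c$. Therefore, for small $s$ and $d=\sqrt{2s}\,d^*$, we
have $d/\kappa^2\in\partial f(\bar x+d)$. This subgradient has norm
$\sqrt{2s}/\kappa$, and $f(\bar x+d)-f(\bar x)=s$. So $h(s)=\kappa/\sqrt{2s}$ for
small $s$, and it remains to integrate.
\end{proof}

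\begin{remark}
Strict complementarity means $J=\emptyset$. In that case $\kappa=0$ if
$I=\emptyset$, and otherwise $1/\kappa$ is the least singular value of the column
submatrix $A_I$.
\end{remark}

\subsection{An estimate by linear programming}

The next result uses products of pairs of constraints, as in the relaxation of
Sherali and Adams \cite{SA}. The use of random signs in the analysis follows
\cite{NRT}.

\begin{proposition}\label{prop:lp}
Let $P=\{w\in\R^{n'}:\ip{a_i}{w}\le c_i,\ i=1,\dots,M\}$ be nonempty and bounded.
Let $\pi$ be the projection onto the first $n$ coordinates and
$R=\max_{w\in P}\norm{\pi w}$. There is an explicit linear program of polynomial
size whose value $\vartheta$ satisfies
\[
R^2\le\vartheta\le\big(1+\sqrt{8n\ln(2M)}\big)R^2 .
\]
\end{proposition}

\begin{proof}
Maximize $\tr(\pi Y)$ over $Y\in\R^{n'\times n}$, $w,w_1,\dots,w_M\in\R^{n'}$ and
$s\in\R^M$ subject to
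\[
s_i=c_i-\ip{a_i}{w}\ge0,\qquad \ip{a_j}{w_i}\le s_ic_j,\qquad
\pi w_i=c_i\,\pi w-Y^Ta_i\qquad(1\le i,j\le M).
\]
For $w\in P$, the choice $Y=w(\pi w)^T$, $w_i=s_iw$ is feasible with value
$\norm{\pi w}^2$. Hence $\vartheta\ge R^2$.

Now take any feasible point. We have $w_i\in s_iP$, where boundedness of $P$
covers the case $s_i=0$. The matrix $\Sigma=Y-w(\pi w)^T$ satisfies
$\Sigma^Ta_i=s_i\pi w-\pi w_i$, so $\norm{\Sigma^Ta_i}\le2Rs_i$. For
$\xi\in\{-1,1\}^n$ put
\[
T(\xi)=\max_{i:\,s_i>0}|\ip{a_i}{\Sigma\xi}|/s_i ,
\]
with $T(\xi)=0$ if there is no such $i$. For every $T>T(\xi)$, both points
$w\pm\Sigma\xi/T$ lie in $P$. Thus $\norm{\pi\Sigma\xi}\le R\,T(\xi)$. For uniform
$\xi$, Fact~\ref{fact:max} gives
\[
\tr(\pi\Sigma)=\mathbb E\ip{\xi}{\pi\Sigma\xi}
\le\sqrt n\,R\,\mathbb E\,T(\xi)\le2R^2\sqrt{2n\ln(2M)} .
\]
Finally, $\tr(\pi Y)=\norm{\pi w}^2+\tr(\pi\Sigma)$.
\end{proof}

\begin{theorem}\label{thm:upper}
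For Lasso problems with a unique solution, $\kappa$ can be estimated within a
factor $O((n\log(m+n))^{1/4})$ in deterministic polynomial time.
\end{theorem}

\begin{proof}
Compute $\bar x$, and hence $K$, by Fact~\ref{fact:qp}. With the vectors of
Fact~\ref{fact:signs}, let
\[
P=\Big\{(d,t)\in K\times\R^q:\ |\ip{\xi_j}{Ad}|\le t_j\ \text{for all }j,\ \
\textstyle\sum_jt_j\le q\Big\}.
\]
This polyhedron has $O(n+m^2)$ inequalities. By \eqref{eq:khintchine} it is
bounded, and the maximum of $\norm d$ on it lies in $[\kappa,\sqrt3\,\kappa]$.
Apply Proposition~\ref{prop:lp}.
\end{proof}

\section{Hash functions with short certificates}\label{sec:hash}

For the lower bound we encode an assignment $z\in\F^N$ by $Q$ linear hash values
$H_1z,\dots,H_Qz$, each with $Q$ possible outcomes. The encoding is a $0/1$ vector
of dimension $Q^2$ and norm $\sqrt Q$, which is the source of the exponent $1/4$.
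Distinct assignments should agree on at most $Q^\eps$ hashes. Reed-Solomon codes
have this property. We need in addition that the property can be proved inside a
linear program of size about $Q^2$.

In real expressions, bits are read as $0$ and $1$, and $|z|$ is the number of
ones in $z$. We pad vectors with zeros whenever a greater length is needed.

\subsection{Certificates}

Our certificates are sums of nonnegative juntas, as in \cite{CLRS}, with linear
forms in place of coordinates.

\begin{defn}
Let $\Phi,\Psi:\F^\nu\to\R$. A \emph{certificate} of $\Phi\le\Psi$ is a list of
subspaces $V_1,V_2,\dots$ of linear forms such that $\Psi-\Phi=\sum_j\Phi_j$ for
some functions $\Phi_j\ge0$, where $\Phi_j$ depends only on $V_j$. Its
\emph{size} is $\sum_j|V_j|$.
\end{defn}

We use four rules, each of which also constructs the new list.
\begin{itemize}
\item Certified inequalities can be added or chained, and the sizes add.
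Multiplying by a nonnegative constant does not change the size.
\item A certified inequality can be multiplied by a function that is certified
to be nonnegative. The sizes at most multiply, since $|V+V'|\le|V||V'|$.
\item Substituting a linear map for the variable does not increase the size.
\item Suppose that $\Phi\ge0$ can be computed from at most $D$ adaptively chosen
linear forms. Then $\Phi\ge0$ has a certificate of size at most $4^D$, with one
subspace for each leaf of the decision tree.
\end{itemize}

\begin{defn}
A \emph{family} with input length $\nu$, seed length $\sigma\ge1$ and output
length $\tau$ is a list of linear maps $H_s:\F^\nu\to\F^\tau$,
$s\in\{0,1\}^\sigma$. It is \emph{$\delta$-sound with size $S$} if, for each $i$,
the inequality
\begin{equation}\label{eq:sound}
z_i\sum_s\one[H_sz=0]\le2^{\delta\sigma}
\end{equation}
has a certificate of size at most $S$.
\end{defn}

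\begin{lemma}\label{lem:repeat}
If $(H_s)$ is $\delta$-sound with size $S$, then the family
$z\mapsto(H_{s_1}z,\dots,H_{s_r}z)$, with seed $(s_1,\dots,s_r)$, is
$\delta$-sound with size $r2^{r(\sigma+\tau)}S$.
\end{lemma}

\begin{proof}
Let $\Phi$ and $a$ be the two sides of \eqref{eq:sound}. We must certify
$\Phi^r\le a^r$. We have
\[
a^r-\Phi^r=\sum_{t=0}^{r-1}a^{r-1-t}\,\Phi^t\,(a-\Phi),
\]
and $\Phi^t$ is a sum of $2^{t\sigma}$ nonnegative functions of at most $t\tau+1$
linear forms each.
\end{proof}

\subsection{Certificates of quasi-polynomial size}

We first bound the number of bad seeds by giving each a short description, as in
Trevisan's reconstruction argument \cite{Trevisan}. A \emph{query} is the
evaluation of one linear form at $z$.

\begin{defn}
A family with seed length $\sigma$ is \emph{$(\delta,D)$-traceable} if there are a
set $\mathcal A$ of at most $2^{\delta\sigma}$ labels and two deterministic
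procedures, each making at most $D$ queries, with the following properties.
\begin{itemize}
\item[(i)] For every $z$, every index $i$ and every $a\in\mathcal A$, $\Rec(i,a)$
returns a seed.
\item[(ii)] If $z_i=1$, then $\Trace(i,s)$ returns either an index $j$ with
$(H_sz)_j=1$, or a label $a$ with $\Rec(i,a)=s$.
\end{itemize}
\end{defn}

\begin{example}[Block evaluation]\label{ex:block}
Identify $\{0,1\}^\sigma$ with the field $\mathbb F_{2^\sigma}$. Cut the input
into blocks of length $\beta$, and replace each block $(y_0,\dots,y_{\beta-1})$ by
the $\sigma$ bits of $\sum_jy_js^j$. This family is $(\delta,\beta)$-traceable if
$\beta\le2^{\delta\sigma}$. Both procedures read the block containing $i$. If
$z_i=1$, the polynomial of that block has fewer than $\beta$ roots. When $s$ is a
root, the label is its position in the ordered list of roots. Otherwise $\Trace$
returns the index of a nonzero output bit.
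\end{example}

The next lemma uses one seed at all stages of a composition. This works because
each branch of the composition depends on only a small part of the seed. Similar
reuse of randomness appears in \cite{NZ,HZ}.

\begin{lemma}\label{lem:reuse}
Let $1/\delta$ be an integer. For $t=1,\dots,k$, let $(H^t_s)$ be a
$(\delta,D)$-traceable family with input length $\nu_{t-1}$, output length $\nu_t$
and seed length $\sigma_t$. Put $L=(\sigma_1+\dots+\sigma_k)/\delta$. Then there is
a $(2\delta,kLD)$-traceable family with input length $\nu_0$, seed length $L$ and
output length $\nu_k\prod_t\lfloor L/\sigma_t\rfloor$.
\end{lemma}

\begin{proof}
For each $t$, cut the seed $X\in\{0,1\}^L$ into $\lfloor L/\sigma_t\rfloor$ pieces
of length $\sigma_t$, called $t$-pieces, and a remainder of fewer than $\sigma_t$
bits. The output lists $H^k_{s_k}\cdots H^1_{s_1}z$ for all ways of choosing one
$t$-piece $s_t$ for each $t$.

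The new $\Trace$ starts with $z^0=z$ and $i_0=i$. At stage $t$ it has chosen
$s_1,\dots,s_{t-1}$ and an index $i_{t-1}$ at which
$z^{t-1}=H^{t-1}_{s_{t-1}}\cdots H^1_{s_1}z$ equals $1$. It runs the $t$-th tracing
procedure on $z^{t-1}$ and $i_{t-1}$ with every $t$-piece. Each query to $z^{t-1}$
is a query to $z$. If some run returns an index, the first such run determines
$s_t$ and $i_t$. If all $k$ stages succeed, a nonzero output bit has been found.

Otherwise, at some stage $t$ every run returns a label. The new label consists
of $t$, the strings $s_1,\dots,s_{t-1}$, the returned labels, and the remainder.
The new $\Rec$ recomputes $i_1,\dots,i_{t-1}$ from $i$ and $s_1,\dots,s_{t-1}$. It
then recovers every $t$-piece, and hence $X$. If the recomputation fails, it
returns the zero seed. The number of labels is at most
\[
\sum_{t=1}^k2^{\sigma_1+\dots+\sigma_{t-1}}\cdot2^{\delta L}\cdot2^{\sigma_t-1}
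\le2^{\delta L}\,2^{\sigma_1+\dots+\sigma_k}=2^{2\delta L}.
\]
Each new procedure calls the old ones at most $kL$ times.
\end{proof}

\begin{proposition}\label{prop:inner}
For every $\delta>0$ there is an integer $C\ge1$ such that, for all large integers
$\ell$, there is a family with input length $2^\ell$, seed length
$\sigma\in[\ell,C\ell]$ and output length $\tau\le C\ell$ that is $\delta$-sound
with size $2^{\ell^{10}}$. The family and its certificates can be computed in time
$2^{O(\ell^{10})}$.
\end{proposition}

\begin{proof}
Choose a power of two $\delta_0$ with $16\delta_0\le\min\{\delta,1\}$. Implied
constants depend only on $\delta_0$. We apply Lemma~\ref{lem:reuse} in four steps.
In each step the resulting seed length $L$ satisfies $\ell\le L=O(\ell)$.

\textbf{Step 1.} Put $\beta=\ell^3$, $k=\lceil\ell/\log\beta\rceil$ and
$\sigma_0=\lceil\log\beta\rceil/\delta_0$. Pad the input to length $\beta^k$.
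Combine $k$ block evaluations with parameters $\beta,\sigma_0$, the $t$-th having
output length $\beta^{k-t}\sigma_0^t$. The result is
$(2\delta_0,O(\ell^5))$-traceable. Its output length is
$L^k=2^{(1/3+o(1))\ell}$. This is at most $2^{\lfloor\ell/2\rfloor}$ for all $\ell$
at least some constant $\ell_0\ge2$.

\textbf{Step 2.} Combine the families of Step~1 for the parameters
$\ell,\lfloor\ell/2\rfloor,\lfloor\ell/4\rfloor,\dots$ that are at least $\ell_0$.
There are at most $\log\ell$ of them, and their seed lengths sum to $O(\ell)$. The
result is $(4\delta_0,O(\ell^6\log\ell))$-traceable. For large $\ell$ its output
length is at most $2^{\ell_0}L^{\log\ell}\le2^{\ell'}$, where
$\ell'=\lceil2\log^2\ell\rceil$.

\textbf{Step 3.} Combine the families of Step~2 for $\ell$ and $\ell'$. The result
is $(8\delta_0,O(\ell^7\log\ell))$-traceable. For large $\ell$ its output length is
at most $L^2\,2^{\lceil2\log^2\ell'\rceil}\le\ell^3$.

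\textbf{Step 4.} Let $\sigma_1$ be the seed length in Step~3. Combine that family
with the evaluation of a single block of length $\ell^3$, again with seed length
$\sigma_1$. The result is $(16\delta_0,\ell^9)$-traceable for large $\ell$. Its
output length is $\tau=\sigma_1/(4\delta_0)^2=O(\ell)$.

Call the last family $(H_s)$ and its seed length $\sigma$. If $z_i=1$ and
$H_sz=0$, then $\Trace(i,s)$ must return a label. Therefore
\[
|\mathcal A|-z_i\sum_s\one[H_sz=0]
=\sum_{s,a}\Big(\one[\Rec(i,a)=s]-z_i\,\one[H_sz=0]\,\one[\Trace(i,s)=a]\Big).
\]
Each of the at most $2^{2\sigma}$ summands is nonnegative and is computed by at
most $2\ell^9+\tau+1$ queries. For large $\ell$, this certifies \eqref{eq:sound}
with size at most $2^{\ell^{10}}$. All maps and procedures above can be evaluated
in time $2^{O(\ell)}$, so the decision trees can be listed in the stated time.
\end{proof}

\subsection{Certificates of polynomial size}

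Fix $\delta>0$ with $1/\delta$ an integer, and let $N$ be large. Put
\[
\Lambda=\lceil\log N\rceil,\qquad \ell=\lfloor\Lambda^{1/10}\rfloor,\qquad
\beta=2^\ell,\qquad k^*=\lceil\Lambda/\ell\rceil .
\]
Let $(G_u)$ be the family of Proposition~\ref{prop:inner} for this $\ell$, with
parameters $C,\sigma,\tau$. Its certificates have size at most $2N$.

In this subsection, $\Phi\preceq\Psi$ means that a certificate of $\Phi\le\Psi$ of
size $N^{O(1)}$ can be computed in time $N^{O(1)}$. A \emph{$\gamma$-sound} family
is one that can be computed in that time and satisfies \eqref{eq:sound} in this
sense, with $\gamma$ in place of $\delta$. Implied constants do not depend on $N$.

Put $w=3C/\delta$, and let $L$ be an integer with $\Lambda\le L=O(\Lambda)$. Cut a
string $W\in\{0,1\}^{wL}$ into $\lfloor wL/\sigma\rfloor$ seeds $u$ and a
remainder, and let $G_W$ stack the corresponding maps $G_u$. The matrix $G_W$ has
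$p=\lfloor wL/\sigma\rfloor\tau=O(\Lambda)$ rows. By Lemma~\ref{lem:repeat},
\begin{equation}\label{eq:GW}
y_j\sum_W\one[G_Wy=0]\preceq2^{\delta wL+\sigma}
\qquad(y\in\F^\beta,\ 1\le j\le\beta).
\end{equation}
The tensor power $G_W^{\otimes k}$ maps $\F^{\beta^k}$ to $\F^{p^k}$. Its output may
be too long to be included in one term of a certificate. The next lemma replaces
the event that this output vanishes by a sum of simpler events.

\begin{lemma}\label{lem:tensor}
Let $1\le k\le k^*$, and let $i$ be a coordinate of $\F^{\beta^k}$. There are
functions $\mathcal E_W\succeq0$ such that
\[
z_i\preceq|G_W^{\otimes k}z|+\mathcal E_W(z)\quad\text{for every }W,
\qquad\text{and}\qquad \sum_W\mathcal E_W\preceq2^{2\delta wL}.
\]
\end{lemma}

\begin{proof}
Regard $z$ as a $\beta\times\dots\times\beta$ array, and write $i=(i_1,\dots,i_k)$.
Let $1\le t\le k$, and let $\phi=(\phi_1,\dots,\phi_{t-1})$ be a tuple of linear
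forms on $\F^\beta$. Define $z^\phi\in\F^\beta$ by applying these forms along the
first $t-1$ axes and fixing the indices $i_{t+1},\dots,i_k$ on the last $k-t$ axes.
Put
\[
\Delta_{W,\phi}=(z^\phi)_{i_t}\,\one[G_Wz^\phi=0].
\]
The inequality $(z^\phi)_{i_t}\le|G_Wz^\phi|+\Delta_{W,\phi}$ holds for all $z$. It
involves only $p+1=O(\Lambda)$ linear forms, so it holds with $\preceq$.

Sum it over $t$ and over the $p^{t-1}$ tuples $\phi$ of rows of $G_W$. For $t<k$,
the coordinates of $G_Wz^\phi$ are the bits $(z^{(\phi,\phi_t)})_{i_{t+1}}$, where
$\phi_t$ runs over the rows. The sum therefore telescopes to the first assertion,
with $\mathcal E_W=\sum_t\sum_\phi\Delta_{W,\phi}$.

Let $\mathcal R$ be the set of all rows of all the maps $G_u$. It does not depend
on $W$, and $|\mathcal R|\le\tau2^\sigma$. Allowing for repeated rows, we have
\[
\mathcal E_W\preceq p^k\sum_{t=1}^k\ \sum_{\phi\in\mathcal R^{t-1}}\Delta_{W,\phi}.
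\]
Here $k\sigma\le2C\Lambda$ and $k(p\tau)^k2^\sigma=2^{o(\Lambda)}$, so all the sums
have polynomially many terms. Sum over $W$ and apply \eqref{eq:GW} to each
$z^\phi$. This gives
\[
\sum_W\mathcal E_W\preceq k(p\tau2^\sigma)^k\,2^{\delta wL+\sigma}
\le2^{3C\Lambda+\delta wL}\le2^{2\delta wL}.\qedhere
\]
\end{proof}

We now compose $G_W^{\otimes k}$ with a second hash. Choosing the two seeds
independently would lose a constant factor in the final exponent. We avoid this
by taking $W$ to be a sliding window of seeds already used for the second hash.

\begin{lemma}\label{lem:window}
Let $1\le k\le k^*$, $\gamma\ge3\delta$ and $r=w/\delta$. Suppose that $(H_s)$ is a
$\gamma$-sound family with input length $p^k$ and with seed and output length $L$.
Then there is a $(\gamma+2\delta)$-sound family with input length $\beta^k$ and
with seed and output length $rL$.
\end{lemma}

\begin{proof}
Write the new seed as $(s_1,\dots,s_r)$ with $s_j\in\{0,1\}^L$. For $w<j\le r$ put
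\[
W_j=(s_{j-w},\dots,s_{j-1}),\qquad y^j=G_{W_j}^{\otimes k}z,\qquad
I_j=\one[H_{s_j}y^j=0].
\]
The output is $(H_{s_j}y^j)_{w<j\le r}$, padded to length $rL$. Fix $i$. For
$0\le j\le r$ define
\[
P_j=z_i\prod_{w<t\le j}I_t,\qquad \Phi_j=\sum_{s_1,\dots,s_j}P_j .
\]
The function $P_j$ involves only the seeds $s_1,\dots,s_j$ and $O(\Lambda)$ linear
forms. We must show that $\Phi_r\preceq2^{(\gamma+2\delta)rL}$.

Let $j>w$. Multiply the first inequality of Lemma~\ref{lem:tensor} by
$P_j=P_{j-1}I_j$, and use $z_iP_j=P_j$ and $P_j\preceq P_{j-w-1}$. We get
\[
P_j\preceq P_{j-1}\,I_j\,|y^j|+P_{j-w-1}\,\mathcal E_{W_j}.
\]
In the first term, $P_{j-1}$ and $y^j$ do not involve $s_j$, and soundness of
$(H_s)$ gives $\sum_{s_j}I_j|y^j|\preceq p^k2^{\gamma L}$. In the second term,
$P_{j-w-1}$ involves neither $W_j$ nor $s_j$. Summing over the seeds and using
Lemma~\ref{lem:tensor} again, we obtain
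\[
\Phi_j\preceq p^k2^{\gamma L}\,\Phi_{j-1}+2^{L+2\delta wL}\,\Phi_{j-w-1}.
\]
Put $\theta=2^{(\gamma+\delta)L}$. The first coefficient is at most $\theta/2$,
because $p^k=2^{o(\Lambda)}$. The second is at most
$2^{3\delta wL}\le\theta^{w+1}/2$, because $\delta w\ge1$. For $j\le w$ we have
$\Phi_j=2^{jL}z_i\preceq2^{wL}$. By induction, $\Phi_j\preceq2^{wL}\theta^j$. The
induction has a constant number of steps, so the certificates keep polynomial
size. Finally, $2^{wL}\theta^r=2^{(\gamma+2\delta)rL}$.
\end{proof}

\begin{theorem}\label{thm:hash}
Fix $\eps>0$. For all large $N$, one can compute in time $N^{O(1)}$ a power of two
$Q$ with $N\le Q^\eps$, linear maps $H_1,\dots,H_Q:\F^N\to\F^{\log Q}$, and, for each
$i$, a certificate of size at most $Q^{2+\eps}$ of
\begin{equation}\label{eq:hash}
z_i\sum_{s=1}^Q\one[H_sz=0]\le Q^\eps .
\end{equation}
\end{theorem}

\begin{proof}
Take $\delta\le\eps/43$. We apply Lemma~\ref{lem:window} twenty times, with
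\[
k_t=\min\{k^*,\lfloor\sqrt\ell\rfloor^t\},\qquad t=0,\dots,19 .
\]
For $t=0$ take $L=\Lambda$, and let $(H_s)$ evaluate a single block of length $p$
over $\mathbb F_{2^L}$. The left side of \eqref{eq:sound} is at most
$p\le2^{3\delta L}$. The space of all linear forms on $\F^p$ certifies this, with
size $2^p=N^{O(1)}$. So the family is $3\delta$-sound.

For $t\ge1$ use the family produced in the previous round. Its seed length is
$O(\Lambda)$, so the new value of $p$ is $O(\Lambda)\le2^{\sqrt\ell}$. Hence
$p^{k_t}\le\beta^{k_{t-1}}$, and the input length of that family is sufficient.

Since $k^*=O(\ell^9)$, we have $k_{19}=k^*$ and $\beta^{k_{19}}\ge N$. We obtain a
$43\delta$-sound family with input length $N$, with equal seed and output length
$L'$, where $\Lambda\le L'=O(\Lambda)$, and with size $S=N^{O(1)}$. Apply
Lemma~\ref{lem:repeat} with a constant number $r'$ of repetitions, so large that
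$Q=2^{r'L'}$ satisfies $\max\{N,r'S\}\le Q^\eps$. The resulting size is at most
$r'Q^2S\le Q^{2+\eps}$.
\end{proof}

\section{The Lasso revisited}\label{sec:lower}

\subsection{From formulas to polyhedral cones}

We now combine the hash functions with a system of consistent local distributions
\cite{SA}. The analysis conditions on a hash value and then rounds, a method
familiar from \cite{BRS}. Other gap reductions that avoid the PCP theorem can be
found in \cite{BK,BGLR}.

We consider Boolean formulas in conjunctive normal form with $N$ variables. We
assume that the clauses are distinct, that each has three distinct variables, and
that every variable occurs. There are at most $8N^3$ clauses. Deciding
satisfiability of such formulas is NP-complete.

\begin{proposition}\label{prop:gap}
Fix $\eps\in(0,1/8)$. From such a formula with $N$ large, one can compute in
polynomial time integers $Q,n$ with $N\le Q\le n\le Q^{2+4\eps}$, and an integer
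matrix $B$ with $n$ columns, at most $n^2+n$ rows and entries in $[-n,n]$, such that
the following hold.
\begin{itemize}
\item[(i)] If the formula is satisfiable, there is $x\ge0$ with $Bx=0$,
$\ip ex=1$ and $\norm x\ge\frac12Q^{-1/2}$.
\item[(ii)] If the formula is unsatisfiable, every $x\ge0$ with
$\norm{Bx}_\infty\le n^{-3}$ and $\ip ex\le1$ satisfies $\norm x\le Q^{-1+2\eps}$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $Q$ and $H_1,\dots,H_Q$ from Theorem~\ref{thm:hash}. We form a list of
subspaces of linear forms, which we call \emph{views}. Repeated entries count as
different views.
\begin{itemize}
\item The \emph{main} views are the row spaces $V_s$ of the maps $H_s$.
\item For each $s$ and each clause $c$, there is an \emph{auxiliary} view
$V_{s,c}$, spanned by $V_s$ and the three coordinates occurring in $c$.
\item Every subspace in the $N$ certificates of \eqref{eq:hash} is also an
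auxiliary view.
\end{itemize}
There is one unknown $x_{V,Z}$ for each view $V$ and each cell $Z$ of $V$. The
number of unknowns satisfies
\[
Q\le n\le Q^2+64N^3Q^2+NQ^{2+\eps}\le Q^{2+4\eps}.
\]
Put $p_{V,Z}=x_{V,Z}$ for main views and $p_{V,Z}=n\,x_{V,Z}$ for auxiliary views.
For $\alpha\in V$ let $p_V(\alpha)=\sum_Zp_{V,Z}\,\chi_\alpha(Z)$. The system $Bx=0$
consists of the equations
\begin{align*}
p_V(\alpha)-p_{V'}(\alpha)&=0&&\text{for different views $V,V'$ and $\alpha\in V\cap V'$},\\
p_{V_{s,c},Z}&=0&&\text{for each cell $Z$ of $V_{s,c}$ on which $c$ is false}.
\end{align*}
The bounds on the rows and entries of $B$ are immediate.

(i) Fix a satisfying assignment. Set $p_{V,Z}=1$ if $Z$ contains it, and
$p_{V,Z}=0$ otherwise. Then $Bx=0$, $\norm x^2\ge Q$ and $\ip ex\le Q+1$. Divide $x$
by $\ip ex$.

(ii) After multiplying $x$ by $Q$, we have $\ip ex\le Q$ and
$\norm{Bx}_\infty\le n^{-2}$. We must show that $\norm x^2\le Q^{4\eps}$. Some main
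view has total mass $p_V(0)\le1$, so every view has $p_V(0)\le2$. The auxiliary
coordinates of $x$ therefore sum to at most $2$, and contribute at most $4$ to
$\norm x^2$.

\textbf{Step 1: exact consistency.} For a form $\alpha$ lying in some view, let
$u_\alpha=p_V(\alpha)$, where $V$ is the first such view. Put $u_\alpha=0$ for all
other forms. Then increase $u_0$ by $1/n$, so that $0<u_0\le3$. Define two linear
functionals by
\[
\E\,\Phi=\sum_\alpha\hat\Phi(\alpha)u_\alpha,\qquad
\E_2\Phi=\sum_\alpha\hat\Phi(\alpha)u_\alpha^2 ,
\]
and write $\mu(Z)=\E\,\one_Z$. Let $Z$ be a cell of a view $V$. By \eqref{eq:cell},
$\mu(Z)$ differs from $p_{V,Z}+1/(n|V|)$ by at most $n^{-2}$. As $|V|\le n$,
\begin{equation}\label{eq:mu}
0\le p_{V,Z}\le\mu(Z)\le p_{V,Z}+2/n .
\end{equation}
In particular, $\mu(Z)\le3/n$ for every cell $Z$ of $V_{s,c}$ on which $c$ is false.

If $\Phi$ depends only on a view $V$, then
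\begin{equation}\label{eq:product}
\E\,\Phi=\sum_Z\mu(Z)\Phi(Z),\qquad
\E_2\Phi=\sum_{Z,Z'}\mu(Z)\mu(Z')\,\Phi(Z+Z'),
\end{equation}
where $Z,Z'$ run over the cells of $V$. The first identity is linearity. For
$\Phi=\chi_\alpha$ with $\alpha\in V$, the second is the square of the first, and it
extends to all such $\Phi$ by linearity.

\textbf{Step 2: use of the certificates.} By \eqref{eq:mu} and \eqref{eq:product},
$\E_2$ is nonnegative on every term of the certificates. Applying it to
\eqref{eq:hash} gives
\[
\sum_s\E_2\big(z_i\,\one[H_sz=0]\big)\le Q^\eps u_0^2\le9Q^\eps .
\]
For a cell $Z$ of $V_s$ and $a\in\{0,1\}$, put
$\mu_i^a(Z)=\E(\one_Z\,\one[z_i=a])$. Evaluate \eqref{eq:product} in a view
$V_{s,c}$ whose clause contains the variable $i$. This shows that
$\mu_i^a(Z)\ge0$ and that
$\E_2(z_i\,\one[H_sz=0])=2\sum_Z\mu_i^0(Z)\mu_i^1(Z)$. Summing over $i$, we get
\begin{equation}\label{eq:variance}
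\sum_{s}\ \sum_{Z\text{ cell of }V_s}\ \sum_{i=1}^N2\mu_i^0(Z)\mu_i^1(Z)
\le9NQ^\eps\le9Q^{2\eps}.
\end{equation}

\textbf{Step 3: use of unsatisfiability.} Call a cell $Z$ of $V_s$ \emph{heavy} if
$\mu(Z)\ge12/n$. We claim that a heavy cell has an index $i$ with
$\min\{\mu_i^0(Z),\mu_i^1(Z)\}\ge\mu(Z)/4$.

Suppose not. For each $i$ choose a bit $z_i^*$ with
$\mu_i^{1-z_i^*}(Z)<\mu(Z)/4$. The assignment $z^*$ falsifies some clause $c$. Let
$Z^*$ be the set of points of $Z$ that agree with $z^*$ on the three variables of
$c$. A union bound in the view $V_{s,c}$ gives $\mu(Z^*)>\mu(Z)/4\ge3/n$. But then
$Z^*$ is a cell of $V_{s,c}$ on which $c$ is false, which contradicts Step~1.

Since $\mu_i^0(Z)+\mu_i^1(Z)=\mu(Z)$, each heavy cell contributes at least
$\frac38\mu(Z)^2$ to \eqref{eq:variance}. By \eqref{eq:mu}, the heavy cells
therefore contribute at most $24Q^{2\eps}$ to $\norm x^2$. The other cells of the
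main views contribute at most $n(12/n)^2\le144$. Altogether
$\norm x^2\le24Q^{2\eps}+148\le Q^{4\eps}$ for large $N$.
\end{proof}

\subsection{The lower bound for the exact modulus}

The exponent in Theorem~\ref{thm:upper} and Proposition~\ref{prop:lp} cannot be
lowered unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:lower}
For every fixed $\eps\in(0,1/4)$, it is NP-hard to estimate either of the following
quantities within a factor $n^{1/4-\eps}$.
\begin{itemize}
\item[(i)] The coefficient
$\kappa=\lim_{t\downarrow0}\tilde\varphi(t)/\sqrt{2t}$ at the unique solution of a
Lasso problem in $n$ variables. This holds even if the solution is $0$,
$\lambda=1$, $b=(1,0,\dots,0)^T$, and $A$ has $O(n^2)$ rows, integer entries of
absolute value at most $n^4$, and least singular value at least $1$.
\item[(ii)] The maximum of $\norm x$ over a polytope
$\{x\in\R^n:x\ge0,\ Bx=0,\ \ip ex\le1\}$, where $B$ has at most $n$ rows.
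\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:gap} with $\eps/2$ in place of $\eps$. Let
\begin{equation}\label{eq:A}
A=\begin{pmatrix}e^T\\ n^3B\\ \mathrm{Id}\end{pmatrix},\qquad
b=(1,0,\dots,0)^T,\qquad\lambda=1 .
\end{equation}
Then $A$ has the stated form, and
$f(x)=\frac12+\frac12\norm{Ax}^2+\sum_i(|x_i|-x_i)$. The unique solution is $0$,
with $g=e$ and $K=\R^n_+$. By Proposition~\ref{prop:formula},
\[
\kappa=\max\{\norm x:\ x\ge0,\ \ip ex^2+n^6\norm{Bx}^2+\norm x^2\le1\}.
\]
If the formula is satisfiable, the vector in Proposition~\ref{prop:gap}(i) has
$\norm{Ax}\le\sqrt2$. Hence $\kappa\ge\frac13Q^{-1/2}$. If the formula is
unsatisfiable, Proposition~\ref{prop:gap}(ii) gives $\kappa\le Q^{-1+\eps}$. Since
$n\le Q^{2+2\eps}$, the ratio of these two bounds is
\[
\tfrac13Q^{1/2-\eps}\ge\tfrac13n^{1/4-3\eps/4}>n^{1/4-\eps}
\]
for large $N$. An estimate within the factor $n^{1/4-\eps}$ thus decides
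satisfiability, which proves (i).

The maximum in (ii) obeys the same two bounds, directly by
Proposition~\ref{prop:gap}. Deleting dependent rows of $B$ does not change the
polytope.
\end{proof}

The next result shows that strict complementarity does not help once the modulus is
needed at a prescribed level.

\begin{corollary}\label{cor:level}
Take $U=\R^n$ and $\eta=\infty$. For every fixed $\eps\in(0,1/4)$, it is NP-hard to
estimate $\tilde\varphi(1)$ within a factor $n^{1/4-\eps}$ at the solution of a
strongly convex Lasso problem that satisfies strict complementarity.
\end{corollary}

\begin{proof}
Let $A$ and $\kappa$ belong to the instance \eqref{eq:A}, and choose an integer
$T\ge\norm A$ of polynomial size. Let $f$ now be the Lasso objective with matrix $A$,
$b=(T,0,\dots,0)^T$ and $\lambda=T+1$. Write $x=x_+-x_-$ for the decomposition into
positive and negative parts. Then
\[
f(x)-f(0)=\tfrac12\norm{Ax}^2+\norm x_1+2T\norm{x_-}_1 .
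\]
The solution is $0$, and $|g_i|=T<\lambda$ for all $i$. We show that
$\kappa/2\le\tilde\varphi(1)\le4\kappa$. The result then follows from the proof of
Theorem~\ref{thm:lower} with a smaller $\eps$.

Suppose that $f(x)-f(0)=s>0$. Since $\kappa\norm A\ge1$,
\[
\norm x\le\kappa\norm{Ax_+}+\norm{x_-}
\le\kappa\big(\norm{Ax}+2T\norm{x_-}\big)\le\kappa(\sqrt{2s}+s).
\]
Every $v\in\partial f(x)$ satisfies $\norm v\ge s/\norm x$. Thus
$h(s)\le\kappa(\sqrt{2/s}+1)$, and $\tilde\varphi(1)\le4\kappa$.

Let $d\ge0$ attain $\kappa$. Then $\norm d_1\le\norm{Ad}=1$, so $f(d/2)-f(0)<1$. The
function
\[
\omega(s)=\max\{\ip{d/\kappa}{x}:f(x)-f(0)\le s\}
\]
is continuous and concave on $[0,\infty)$, with $\omega(0)=0$ and
$\omega(1)\ge\kappa/2$. For $s>0$, a maximizer has $f(x)-f(0)=s$ and a subgradient
$\zeta d/\kappa$ with $\zeta>0$. The subgradient inequality gives
$\omega(s')\le\omega(s)+(s'-s)/\zeta$ for all $s'\ge0$. Hence
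$\omega'_+(s)\le1/\zeta\le h(s)$, and integration yields
$\tilde\varphi(1)\ge\kappa/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also limits calculus rules. Consider a sound system of rules
for deriving that $c\sqrt{2t}$ is a desingularizing function on some neighborhood of
the solution, with derivations that can be checked in polynomial time. Suppose that
every instance \eqref{eq:A} has a derivation of polynomial length with
$c\le n^{1/4-\eps}\kappa$. By Fact~\ref{fact:minimal}, every derivable $c$ is at least
$\kappa$. So a derivation with $c<\frac13Q^{-1/2}$ proves unsatisfiability, and every
unsatisfiable formula would have a short one. This would imply
$\mathrm{NP}=\mathrm{coNP}$, however long it takes to find the derivations.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

At a unique Lasso solution, the coefficient of the exact modulus can be estimated in
polynomial time within $n^{1/4}$ up to a logarithmic factor. No smaller exponent is
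possible unless $\mathrm P=\mathrm{NP}$. This is a worst-case, asymptotic answer to
\eqref{eq:question}, and it leaves the following questions open:
\begin{itemize}
\item What is the best factor when the solution is not unique?
Theorem~\ref{thm:upper} does not cover that case.
\item Does Corollary~\ref{cor:level} have a matching upper bound for
$\tilde\varphi(t)$ at a prescribed level $t$?
\item What is the threshold for least squares regularized by the nuclear norm? The
critical cone need not be polyhedral there, so Proposition~\ref{prop:lp} does not
apply.
\end{itemize}

\end{document}
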